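# Randomization matters, and by how much

Claude

*Autonomous unpublished manuscript*

### Sharp gaps against regularized adversaries

## Abstract

*How close to optimal can a deterministic classifier be when attacks have a price?* Pinot et al. (2020) showed, for two classes and two penalties, that the game between a classifier and a regularized adversary has no pure Nash equilibrium. This leaves room for deterministic strategies that are arbitrarily close to equilibrium. We determine exactly when such strategies exist, for any number $K$ of classes and for general symmetric costs that charge for every move. They exist only if deterministic classifiers can approach the clean Bayes risk under attack. In every other case, one randomized classifier beats all deterministic ones by a fixed margin. We then quantify this advantage. For the mass penalty, we find the optimal fraction of the excess risk that randomization always removes. For the norm penalty, every deterministic classifier is matched by a randomized one whose opponent pays only $1-1/K$ times the price. This factor is optimal in general, while in Euclidean space $4/5$ works for every $K$. Finally, for two classes, we determine how many classifiers an optimal mixture needs.

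## 1. Introduction

Small perturbations of an input can change the prediction of a classifier (Biggio et al., 2013; Szegedy et al., 2014). Pinot et al. (2020) model this as a zero-sum game in which the Adversary pays for the mass of the points it moves, or for the distance it moves them. Their main theorem states that this game has no pure Nash equilibrium. Their second theorem states that each deterministic classifier is strictly improved by some mixture.

Both statements are qualitative. The strategy spaces are infinite, so the improvement could tend to zero along a sequence of classifiers, and deterministic play would then be optimal to any precision. In the binary game without a penalty, deterministic play is indeed that good (Pydi & Jog, 2021). We therefore ask three questions.

**Q1:** Can deterministic strategies approach an equilibrium of the regularized game?

**A1:** They can exactly when deterministic classifiers under attack can approach the clean Bayes risk (Theorem 1). For the usual penalties and data with connected support, this means that a constant classifier is Bayes optimal. For the mass penalty we also bound the distance from equilibrium, with the best possible constant (Theorem 2). When the mass penalty exceeds $1/2$ and the classes overlap, the Adversary has to randomize as well (Theorem 3).

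**Q2:** What is randomization worth to the Defender?

**A2:** It is worth a fixed factor in the price of attacks, at almost every data point (Theorem 4). With two classes and the norm penalty, randomizing is as good as doubling that price, and the factor two is optimal. A factor independent of the number of classes exists exactly for uniformly P-convex families of norms (Theorem 5). These include $\ell_2$ and exclude $\ell_\infty$.

**Q3:** How many classifiers have to be mixed?

**A3:** With two classes and mass penalty $\lambda$, about $\log_2(1/\lambda)$ classifiers reach an exact equilibrium, and we give the precise number. With the norm penalty, the worst-case suboptimality of $k$ classifiers is of order $2^{-k}$ (Theorem 6).

All proofs are in the supplementary material.

## 2. Related Work

**Regularized adversaries.** The closest work is Pinot et al. (2020), and we build on two of its ideas. One is that an optimal attack removes the correctly classified points near the decision boundary. The other is to randomize the prediction in that region. We add bounds that are uniform over classifiers, optimal constants, and the extension to general costs and $K$ classes.

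**Mixed equilibria and optimal transport.** Meunier et al. (2021) prove that there is no duality gap when both players randomize. García Trillos et al. (2023a;b) use multimarginal transport to obtain saddle points for general costs and any $K$. We use their existence theorem and, like them, recover classifiers through $c$-transforms. Their theorem does not say whether randomization is needed under a penalty.

**Randomization without a penalty.** For two classes, thresholding turns a randomized classifier into a deterministic one that is no worse (Gnecco Heredia et al., 2023; see also Pydi & Jog, 2021). For more classes a gap can appear, and Gnecco Heredia et al. (2025) give necessary conditions for it on finitely supported data. We show that with a penalty, a gap appears in every nontrivial instance.

**Strategic classification.** Braverman & Garg (2020) observe that randomization deters manipulation by making its benefit smaller than its cost. Our constructions rely on the same mechanism. Geary & Gouk (2025) give conditions under which a mixture of two classifiers beats the best single one. In both papers all agents seek the same label, so the game is not zero-sum.

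## 3. The regularized game

### 3.1 Problem statement

**Classification task.** Let $\mathcal X$ be a closed subset of $(\mathbb R^d,\|\cdot\|)$ and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The pair $(X,Y)$ has law $\mathcal D$. We write $\rho$ for the law of $X$ and $\eta_y(x)=\mathbb P(Y=y\mid X=x)$. The clean Bayes risk is $R_0=1-\mathbb E\max_y\eta_y(X)$.

**Strategies.** A *classifier* is a Borel map $f$ from $\mathcal X$ to the probability simplex of $\mathbb R^K$, where $f_y(z)$ is the probability of predicting $y$ at $z$. A *deterministic* classifier $h:\mathcal X\to\mathcal Y$ is identified with $z\mapsto e_{h(z)}$, where $(e_y)$ is the standard basis. The letter $h$ always denotes a deterministic classifier.

An *attack* $\pi$ is the law of a triple $(X,Y,Z)$ with $(X,Y)\sim\mathcal D$ and $Z\in\mathcal X$. It is *deterministic*, and written $\phi$, if $Z=\phi_Y(X)$ for Borel maps $\phi_y$.

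**Definition 1 (Admissible cost).** A cost $c:\mathcal X^2\to[0,\infty]$ is *admissible* if it is symmetric and lower semicontinuous, vanishes exactly on the diagonal, and tends to infinity as $\|x-z\|\to\infty$.

All costs below are admissible unless stated otherwise.

**Payoff.** The Defender minimizes, and the Adversary maximizes,
$$R(f,\pi)=\mathbb E\,[\,1-f_Y(Z)-c(X,Z)\,].$$
The accuracy that $f$ secures at a labeled point is
$$A_f(x,y)=\inf_{z\in\mathcal X}\,[f_y(z)+c(x,z)]\in[0,1].$$
This function is universally measurable and has universally measurable near-minimizers (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). Hence the worst-case risk is
$$R(f):=\sup_\pi R(f,\pi)=\sup_\phi R(f,\phi)=1-\mathbb E A_f(X,Y).$$

We compare three values:
$$V_{\rm low}=\sup_\phi\inf_hR(h,\phi),\qquad V_{\rm mix}=\inf_fR(f),\qquad V_{\rm det}=\inf_hR(h).$$
We write $A_f^c$, $V_{\rm mix}(c)$ and so on when the cost varies. Against a fixed attack, the Bayes classifier of $(Z,Y)$ is optimal among all classifiers. Therefore
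$$R_0\le V_{\rm low}\le V_{\rm mix}\le V_{\rm det}.\tag{1}$$

**Definition 2 (Approximate pure equilibrium).** The *exploitability* of $(h,\phi)$ is $R(h)-\inf_{h'}R(h',\phi)$, the sum of what the two players can gain by deviating. The pair is a *pure $\delta$-equilibrium* if this is at most $\delta$, and a *pure Nash equilibrium* if it is zero.

The infimum of the exploitability is $V_{\rm det}-V_{\rm low}$.

### 3.2 Penalties and mixed equilibria

**Radial costs.** Let $\epsilon>0$, and let $\omega:[0,\epsilon]\to[0,1]$ be continuous, nondecreasing, and positive on $(0,\epsilon]$. The associated *radial cost* is
$$c(x,z)=\begin{cases}0&\text{if }x=z,\\ \omega(\|x-z\|)&\text{if }0<\|x-z\|\le\epsilon,\\ \infty&\text{otherwise.}\end{cases}$$
The penalties of Pinot et al. are radial. The *mass penalty* is $\omega\equiv\lambda\in(0,1)$. The *norm penalty* is $\omega(t)=\lambda t$ with $0<\lambda\epsilon\le1$. The quadratic cost $\lambda\|x-z\|^2$, with no bound on the perturbation, is also admissible.

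We use the following known result.

**Saddle point theorem** (García Trillos et al., 2023b). *For every $\mathcal D$ and every admissible cost, there are a classifier $f^*$ and an attack $\pi^*$ such that*
$$R(f^*,\pi)\le V_{\rm mix}\le R(f,\pi^*)\quad\text{for all } f\text{ and }\pi.\tag{2}$$

In their formulation the Adversary chooses the law of $(Z,Y)$ and pays the label-preserving optimal transport cost. Taking an optimal coupling gives (2).

**Remark.** Pinot et al. restrict the Defender to the class $\mathcal H$ of signs of continuous functions. Finite mixtures from $\mathcal H$ approach $V_{\rm mix}$, and our lower bounds on exploitability hold in their game as well (Section A.1).

## 4. Deterministic regime

Our main theorem characterizes the instances in which deterministic play is nearly optimal.

**Theorem 1 (No approximate pure equilibrium).** *For every $K$, every distribution and every admissible cost, the following are equivalent:*

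- *(a) a pure $\delta$-equilibrium exists for every $\delta>0$;*
- *(b) $V_{\rm det}=V_{\rm mix}$;*
- *(c) $V_{\rm det}=R_0$.*

*Suppose also that the support of $\rho$ is connected, and that $\sup\{c(x,z):\|x-z\|\le r\}<1$ for some $r>0$. Then they are also equivalent to each of the following:*

- *(d) a constant classifier is Bayes optimal;*
- *(e) a pure Nash equilibrium exists.*

The mass, norm and quadratic penalties all satisfy the extra condition on $c$. Case (d) is an exception to the theorem of Pinot et al. as stated, whose proof needs the classifier to have a decision boundary. On connected supports it is the only exception.

**Consequence 1.** (*One classifier beats all deterministic ones.*) Whenever $V_{\rm det}>R_0$, the classifier $f^*$ improves on every $h$ by at least $V_{\rm det}-V_{\rm mix}>0$. Neither the classifier nor the margin depends on $h$.

**Consequence 2.** (*The pure duality gap is positive.*) Pinot et al. infer $V_{\rm low}<V_{\rm det}$ from the absence of an equilibrium. That inference requires both outer extrema to be attained. Theorem 1 proves the inequality whenever $V_{\rm det}>R_0$, with no such assumption.

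**Remark.** Neither positivity nor symmetry of the cost can be dropped. If moves of size at most $\epsilon$ are free and $K=2$, then (b) always holds. For symmetry, let $\mathcal X=\{x,z\}$, with mass $1/3$ of class 1 at $x$ and mass $2/3$ of class 2 at $z$. Set $c(x,z)=1/2$ and $c(z,x)=\infty$. The correct classifier and the attack $x\mapsto z$ form a pure equilibrium of value $1/6$, although $R_0=0$.

For the mass penalty, the implication from (b) to (c) has a sharp quantitative form.

**Theorem 2 (Optimal gap).** *Consider the mass penalty, and let*
$$\gamma=\min\left\{\frac1K,\ \frac{\lambda}{\lambda+(K-1)(1-\lambda)}\right\}.$$
*For every distribution and every $h$, we have $R(h)-V_{\rm mix}\ge\gamma\,(R(h)-R_0)$. In particular,*
$$V_{\rm det}-V_{\rm low}\ \ge\ V_{\rm det}-V_{\rm mix}\ \ge\ \gamma\,(V_{\rm det}-R_0).\tag{3}$$
*For all $K$, $\lambda$ and $d$, some distribution on $\mathbb R^d$ with $V_{\rm det}>R_0$ gives equality throughout (3).*

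For two classes, $\gamma=\min\{\lambda,1/2\}$. Thus for $\lambda\ge1/2$, randomization removes at least half of the excess risk of any deterministic defense, on any data.

The Adversary can also be forced to randomize.

**Theorem 3 (Both players must randomize).** *Consider the mass penalty with $\lambda>1/2$. Suppose that $\eta_y>0$ holds $\rho$-almost everywhere for every $y$, and that $V_{\rm mix}>R_0$. Then*
$$V_{\rm low}<V_{\rm mix}<V_{\rm det}.$$
*For every $\lambda<1/2$, the first inequality can fail.*

The hypotheses on the data hold for two Gaussian classes with distinct means and a common nonsingular covariance. Indeed, every Bayes optimal classifier is then a half-space rule almost everywhere, and can be attacked at a profit near its boundary.

## 5. How much randomization matters

A deterministic classifier rewards a small step across its boundary with a full unit of error. Randomizing near the boundary lowers that reward. We measure the benefit by how far the price of attacks can fall before it is used up.

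**Definition 3 (Discount).** A number $s\in(0,1]$ is a *discount* for $c$ if, for every distribution and every $h$, some classifier $f$ satisfies
$$A_f^{sc}(x,y)\ge A_h^c(x,y)\quad\text{for $\rho$-almost every $x$ and every $y$.}$$
In particular, $V_{\rm mix}(sc)\le V_{\rm det}(c)$. We call $s$ *optimal* if this last inequality fails, for each smaller factor, on some distribution on $\mathbb R^d$.

**Theorem 4 (Randomization raises the price of attacks).** *Let $\mathcal X$ be convex, let $c$ be radial, and put $m=\omega(\epsilon)$. Let $\kappa=1$ if $\omega$ is convex with $\omega(0)=0$, and otherwise let*
$$\kappa=\min\left\{1,\ \frac{K(1-m)}{(K-1)m}\right\}.$$
*Then $1-\kappa/K$ is a discount. It is optimal for the mass penalty, for all $K$, $\lambda$ and $d$. It is also optimal whenever $\kappa=1$ and there are $K$ unit vectors at pairwise distance $2$.*

Such vectors exist in every norm when $K=2$, and in $\ell_1$ and $\ell_\infty$ when $d\ge K$.

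**The classifier.** The construction does not use the data distribution. Suppose that $z$ can be attacked and lies at distance $D$ from the set where $h$ predicts another label. With probability $\kappa\,\omega(\epsilon-D)$, output a uniformly random label. In all other cases, output $h(z)$.

The factor $1-1/K$ tends to one as the number of classes grows. For the norm penalty, whether this is unavoidable depends on the unit ball, through a notion due to Kottman (1970).

**Definition 4 (P-convexity).** Let $N\ge2$ and $\delta\in(0,2)$. A norm is *$(N,\delta)$-P-convex* if among any $N$ points of its unit ball, two are at distance at most $2-\delta$. A family of norms is *uniformly P-convex* if one pair $(N,\delta)$ works for all its members.

**Theorem 5 (Discounts independent of the number of classes).** *Consider the norm penalty, with $\lambda$ and $\epsilon$ fixed, on convex domains.*

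1. *For the Euclidean norm, $4/5$ is a discount for all $K$ and $d$. No number below $1/\sqrt2$ has this property.*
2. *A family of norms has a common discount $s<1$, valid for all $K$, if and only if it is uniformly P-convex. In that case one can take $s=2N/(2N+\delta)$.*

Uniformly convex spaces are P-convex (Kottman, 1970). So the $\ell_p$ norms have a discount below one that is independent of $K$ and $d$ exactly when $1<p<\infty$.

A discount also gives an explicit gap at the original price, which is the counterpart of Theorem 2 for the norm penalty.

**Corollary 1.** *Consider the norm penalty on a convex domain, with a discount $s<1$. Suppose that each $\eta_y$ is $L$-Lipschitz on $\mathcal X$, and put $\Delta=V_{\rm det}-R_0$. Then*
$$V_{\rm det}-V_{\rm mix}\ \ge\ \frac\Delta2\,\min\left\{1,\ \frac{(1-s)\lambda\Delta}{L\ln K}\right\}.$$
*For $K=2$, the order $\lambda\Delta^2/L$ cannot be improved as $\Delta\to0$.*

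## 6. Mixtures: how many classifiers are needed

Pinot et al. mix two classifiers and suggest larger mixtures as an extension. We determine how large they must be when $K=2$. Let $V_k$ be the infimum of $R(f)$ over convex combinations $f$ of $k$ deterministic Borel classifiers.

**Theorem 6 (Size of an optimal mixture).** *Let $K=2$.*

1. *For the mass penalty, put*
$$k^*=\big\lceil\log_2(\lfloor1/\lambda\rfloor+1)\big\rceil+\mathbf 1\{1/\lambda\notin\mathbb N\}.$$
*For every distribution, some mixture of $k^*$ classifiers attains $V_{\rm mix}$, and so forms an exact equilibrium with $\pi^*$. For some distribution on $\mathbb R^d$, we have $V_{k^*-1}>V_{\rm mix}$.*
2. *For the norm penalty, $V_k-V_{\rm mix}\le2^{-k}$ always holds. For some distribution on $\mathbb R^d$, we have $V_k-V_{\rm mix}\ge\frac{\lambda\epsilon}{12}\,2^{-k}$ for every $k$.*

Under the mass penalty, two classifiers are therefore enough for all distributions exactly when $\lambda\ge1/2$ or $\lambda=1/3$.

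## 7. Discussion & Conclusion

When every move has a price, deterministic classifiers are bounded away from optimality unless they can make attacks harmless. We obtained optimal constants for the mass penalty, and optimal discounts for the binary norm penalty.

**Scope.** The results concern the regularized payoff, which subtracts the Adversary's expenses. They are consistent with the fact that randomization cannot improve the best unpenalized binary risk. Our classifiers use distances to decision boundaries, and we do not claim that these can be computed efficiently for neural networks.

**Open questions.** The best Euclidean discount valid for all $K$ and $d$ lies in $[1/\sqrt2,\,4/5]$, and we have not determined it. We also leave open the size of optimal mixtures for $K\ge3$.

---

# Supplementary Material

## A. Omitted proofs

**Notation.** We put $\theta=1-1/K$, fix a unit vector $v$, and let $b$ be a deterministic Bayes classifier.

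Given $h$ and a radial cost, call $x$ *attackable* if $h(z)\ne h(x)$ for some $z\in\mathcal X$ with $\|x-z\|\le\epsilon$, and *safe* otherwise. Let $D(x)$ be the distance from $x$ to $\{z:h(z)\neq h(x)\}$. Attackable points have $D\le\epsilon$, and safe points have $D\ge\epsilon$. From the definitions,
$$A_h(x,y)=\begin{cases}0&\text{if }h(x)\ne y,\\ \omega(D(x))&\text{if }h(x)=y\text{ and $x$ is attackable},\\ 1&\text{if }h(x)=y\text{ and $x$ is safe.}\end{cases}\tag{4}$$

If $h(x)=h(z)$, then $D(z)\ge D(x)-\|x-z\|$. If $\mathcal X$ is convex, we also have
$$h(x)\ne h(z)\ \Longrightarrow\ D(x)+D(z)\le\|x-z\|.\tag{5}$$
This is clear if $D(x)$ or $D(z)$ is zero. Otherwise, a failure of (5) would give a point of the segment $[x,z]$ at distance less than $D(x)$ from $x$ and less than $D(z)$ from $z$. That point would carry both labels.

### A.1 Measurability and the class $\mathcal H$

The attackable set need not be Borel. The following lemma lets us ignore this in our constructions.

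**Lemma 1.** *Let $T:\mathcal X\times\mathcal Y\to[0,1]$ be universally measurable. Suppose that a simplex-valued map $\tilde f$, measurable or not, satisfies $\tilde f_y(z)+c(x,z)\ge T(x,y)$ for all $x,y,z$. Then:*

1. *some classifier $f$ has $A_f(x,y)\ge T(x,y)$ for $\rho$-almost every $x$ and every $y$;*
2. *the infimum of $R(f)$ over continuous classifiers is at most $1-\mathbb E\,T(X,Y)$.*

*Proof.* By Lusin's theorem, there are nonempty compact sets $C_n$ with $\rho(C_n)\to1$ on which every $T(\cdot,y)$ is continuous. Put
$$u_{n,y}(z)=\max_{x\in C_n}\,(T(x,y)-c(x,z))_+\le\tilde f_y(z).$$
This is a maximum over a compact set of a jointly upper semicontinuous function, so it is upper semicontinuous. The functions $\sup_nu_{n,y}$ are Borel and their sum over $y$ is at most one. Adding the missing mass to the first coordinate gives a classifier with $A_f\ge T$ on $\bigcup_nC_n$. This proves 1.

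Now fix $n$ and $\delta>0$. The set $U_w=\{z:u_{n,y}(z)<\tilde f_y(w)+\delta\text{ for all }y\}$ is open and contains $w$. Take a locally finite continuous partition of unity $(\psi_i)$ with $\psi_i$ supported in $U_{w_i}$. Then $f=\sum_i\psi_i\tilde f(w_i)$ is a continuous classifier with $f_y\ge u_{n,y}-\delta$. Hence $A_f\ge T-\delta$ on $C_n$, and
$$R(f)\le1-\mathbb E\,T+\delta+\rho(\mathcal X\setminus C_n).$$
This proves 2. ∎

**The class $\mathcal H$.** Let $K=2$. Elements of $\mathcal H$ are signs of continuous functions, with a zero counted as an error for both labels. We identify the positive sign with class 1.

Lemma 1 with $T=A_{f^*}$ shows that continuous classifiers $f$ approach $V_{\rm mix}$. For such an $f$, the uniform mixture of $\operatorname{sgn}(f_1-\frac{2i-1}{2n})$, for $i=1,\dots,n$, predicts each label $y$ with probability at least $f_y-1/n$. So finite mixtures from $\mathcal H$ approach $V_{\rm mix}$.

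It follows that $\inf_{h'\in\mathcal H}R(h',\phi)\le V_{\rm mix}$ for every $\phi$. The exploitability of $(h,\phi)$ in the game on $\mathcal H$ is thus at least $R(h)-V_{\rm mix}$. Assigning a label to the zeros of $h$ cannot increase its risk, so this is at least $V_{\rm det}-V_{\rm mix}$.

### A.2 Proof of Theorem 1

Statement (a) says that $V_{\rm low}=V_{\rm det}$. By (1), (c) implies (a), and (a) implies (b).

**(b) implies (c).** Write $V=V_{\rm mix}$ and let $(X,Y,Z)\sim\pi^*$. Replace $Z$ by $X$ on the event $\{c(X,Z)\ge1\}$. On that event the payoff was nonpositive and becomes nonnegative, whatever the classifier. So we may assume that $c(X,Z)<1$, and we still have
$$R(f,\pi^*)\ge V\quad\text{for every }f.\tag{6}$$
If $Z=X$ almost surely, then (6) gives $R_0\ge V=V_{\rm det}$, which is (c).

Suppose otherwise. Since $c$ is positive off the diagonal, there is $\delta>0$ such that the event $F=\{\delta\le c(X,Z)\le1-\delta\}$ has probability $\beta>0$.

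By (b), we can choose $h_n$ with $R(h_n)\to V$. Define
$$G_n=\mathbf 1\{h_n(Z)=Y\}+c(X,Z)-A_{h_n}(X,Y)\ \ge0.$$
By (6), $\mathbb EG_n=R(h_n)-R(h_n,\pi^*)\le R(h_n)-V\to0$. Also define
$$B_n=\{z:\ \text{some $x$ has $h_n(x)\ne h_n(z)$ and $c(x,z)\le1-\delta$}\}.$$
This set is analytic, hence universally measurable.

*The attack puts mass on $B_n$.* On $F\cap\{Z\notin B_n\}$ we have $h_n(X)=h_n(Z)$. Hence $A_{h_n}(X,Y)\le\mathbf 1\{h_n(Z)=Y\}$, and $G_n\ge\delta$. Markov's inequality gives
$$\mathbb P(Z\in B_n)\ge\beta-o(1).\tag{7}$$

*Almost none of this mass is correctly classified.* Suppose that $Z\in B_n$ and $h_n(Z)=Y$. If $Z\ne X$, then $G_n\ge c(X,Z)$. If $Z=X$, symmetry of $c$ gives $A_{h_n}(X,Y)\le1-\delta$, so $G_n\ge\delta$. In both cases
$$G_n\ge W:=c(X,Z)+\delta\,\mathbf 1\{Z=X\}.$$
The variable $W$ is strictly positive and does not depend on $n$, while $G_n\to0$ in probability. Therefore
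$$\mathbb P(Z\in B_n,\ h_n(Z)=Y)\to0.\tag{8}$$

*Guessing on $B_n$ does better.* Replace $B_n$ by a Borel subset of the same measure under the law of $Z$. Let $f_n$ be uniform on $B_n$ and equal to $h_n$ elsewhere. By (7) and (8),
$$R(f_n,\pi^*)=R(h_n,\pi^*)+\mathbb P(Z\in B_n,\,h_n(Z)=Y)-\frac{\mathbb P(Z\in B_n)}K\le V-\frac\beta K+o(1).$$
This contradicts (6).

**The connected case.** Under (d), the constant Bayes classifier and the identity attack form a pure Nash equilibrium. So (d) implies (e), and (e) clearly implies (a). It remains to show that (c) implies (d).

Let $m<1$ bound the cost of moves of length at most $r$. For any $h$, we have $A_h(x,y)=0$ when $y\ne h(x)$. Since $\max_y\eta_y\ge1/K$, this gives
$$R(h)-R_0\ge\frac1K\int\big(1-A_h(x,h(x))\big)\,d\rho(x).$$
If $h$ is not constant on an open ball $B$ of $\mathcal X$ of radius $r/2$, then $A_h(x,h(x))\le m$ throughout $B$. In that case
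$$R(h)-R_0\ge(1-m)\,\rho(B)/K.\tag{9}$$

Take $h_n$ with $R(h_n)\to R_0$. By (9), on each such ball centered in the support of $\rho$, the classifier $h_n$ is constant for all large $n$. Fix $x_0$ in the support, and pass to a subsequence along which $h_n(x_0)$ equals a fixed label $y$.

By connectedness, each point of the support is joined to $x_0$ by a finite chain in the support with steps shorter than $r/2$. Hence $h_n\to y$ pointwise on the support. Dominated convergence gives
$$\mathbb P(Y\ne y)=\lim_n\mathbb P(h_n(X)\ne Y)\le\lim_nR(h_n)=R_0.\qquad∎$$

### A.3 Proof of Theorem 2

**The inequality.** Put $q=\gamma(1-\lambda)$ and $\tau=\gamma\lambda+(K-1)q$. The definition of $\gamma$ gives $\gamma\le\tau\le\lambda$ and $K\gamma\le1$. Define
$$\tilde f(z)=\begin{cases}(1-\gamma)\,e_{h(z)}+\gamma\, e_{b(z)}&\text{if $z$ is safe},\\ (1-\gamma\lambda-Kq)\,e_{h(z)}+\gamma\lambda\, e_{b(z)}+q\sum_ye_y&\text{if $z$ is attackable.}\end{cases}$$
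This is a probability vector, because $\gamma\lambda+Kq\le K\gamma\le1$. Also $\tilde f_{h(z)}(z)\ge1-\tau\ge1-\lambda$ everywhere.

Let $T(x,y)=(1-\gamma)A_h(x,y)+\gamma\,\mathbf 1\{b(x)=y\}$. We check that $\tilde f_y(z)+c(x,z)\ge T(x,y)$.

First let $0<\|x-z\|\le\epsilon$, so that $c(x,z)=\lambda$.

- If $h(z)=y$, the left side is at least $1$.
- If $h(z)\ne y$ and $h(x)\ne y$, then $T\le\gamma\le\lambda$.
- If $h(z)\ne y=h(x)$, both points are attackable. Then $T\le(1-\gamma)\lambda+\gamma=\lambda+q$, while $\tilde f_y(z)\ge q$.

Now let $z=x$.

- If $x$ is safe, then $\tilde f_y(x)=T(x,y)$.
- If $x$ is attackable and $h(x)\ne y$, then $\tilde f_y(x)=q+\gamma\lambda\mathbf 1\{b(x)=y\}\ge\gamma\mathbf 1\{b(x)=y\}=T(x,y)$.
- If $x$ is attackable and $h(x)=y$, then
$$\tilde f_y(x)-T(x,y)\ge1-\tau-q-(1-\gamma)\lambda=(1-\lambda)(1-K\gamma)\ge0.$$

Lemma 1 gives $V_{\rm mix}\le1-\mathbb E\,T=(1-\gamma)R(h)+\gamma R_0$. This is the first claim, and (3) follows by taking the infimum over $h$.

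**Equality.** Put mass $1/K$ of class $y$ at $x_y$, where $x_1=-\epsilon v$, $x_2=0$, and $x_3,\dots,x_K$ are distinct points of $(0,\epsilon]v$. Then $R_0=0$. Moving all atoms to $0$ gives $V_{\rm low}\ge\theta(1-\lambda)>0$.

A classifier that is correct on all atoms has risk at most $1-\lambda$. A classifier that predicts $1$ on the closed ball of radius $\epsilon$ around $x_1$, and is correct on $x_3,\dots,x_K$, has risk at most $(1+(K-2)(1-\lambda))/K$. Hence
$$(1-\gamma)V_{\rm det}\le(1-\gamma)\min\left\{1-\lambda,\ \frac{\lambda+(K-1)(1-\lambda)}K\right\}=\theta(1-\lambda)\le V_{\rm low}.$$
This is the reverse of (3). ∎

### A.4 Proof of Theorem 3

Since $V_{\rm det}\ge V_{\rm mix}>R_0$, Theorem 1 gives $V_{\rm mix}<V_{\rm det}$.

Suppose that $V_{\rm low}=V_{\rm mix}=:V$. Choose deterministic attacks $\phi^n$ and numbers $\delta_n\to0$ such that $R(g,\phi^n)\ge V-\delta_n$ for every classifier $g$. Write $f=f^*$ and $Z=\phi^n_Y(X)$. Omitting the dependence on $n$, define
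$$S_y=\{x:f_y(x)-f_y(\phi_y^n(x))>1/2\},\qquad E=\{Z\ne X,\ X\notin S_Y\}.$$
The sets $S_y$ are disjoint, since $f_y>1/2$ on $S_y$.

The variable $f_Y(Z)+c(X,Z)-A_f(X,Y)$ is nonnegative, with mean $R(f)-R(f,\phi^n)\le\delta_n$. On $E$ it is at least $\lambda-1/2>0$. Hence $\mathbb P(E)\to0$.

Fix labels $y\ne y'$. Modify $f$ on $S_y$ by transferring probability $1/2$ from $y$ to $y'$. The new classifier has payoff at least $V-\delta_n$ against $\phi^n$, while $f$ has payoff at most $V$. Therefore
$$\mathbb P(Z\in S_y,\,Y=y')\le\mathbb P(Z\in S_y,\,Y=y)+2\delta_n.$$

If $Y=y$ and $Z\in S_y$, then $f_y(Z)>1/2$, which forces $X\notin S_y$. So $Z\neq X$, and $E$ occurs. If $Y=y'$ and $X\in S_y$, then $X\notin S_{y'}$, so either $E$ occurs or $Z=X\in S_y$. Combining these facts,
$$\int_{S_y}\eta_{y'}\,d\rho\le2\,\mathbb P(E)+2\delta_n\to0.$$
Since $\eta_{y'}>0$ almost everywhere, $\rho(S_y)\to0$. Thus $\mathbb P(Z\ne X)\le\mathbb P(E)+\sum_y\rho(S_y)\to0$. Finally,
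$$V-\delta_n\le R(b,\phi^n)\le R_0+\mathbb P(Z\ne X).$$
In the limit $V\le R_0$, a contradiction.

**Failure for $\lambda<1/2$.** At the points $0$, $\epsilon v$, $2\epsilon v$, give class 1 the masses $\frac18,\frac18,\frac28$ and class 2 the masses $\frac28,\frac18,\frac18$. Then $R_0=3/8$.

From the middle point, send class 1 to $0$ and class 2 to $2\epsilon v$. The two classes become identical, so $V_{\rm low}\ge(4-2\lambda)/8$. The classifier with $f_1(z)=\min\{1,\lambda\|z\|/\epsilon\}$ admits no profitable move, and its clean risk is $(4-2\lambda)/8$. Hence $V_{\rm low}=V_{\rm mix}>R_0$. ∎

### A.5 Proof of Theorem 4

**The discount.** Let $s=1-\kappa/K$, and note that $s\ge\kappa\theta$. Put $p(z)=\kappa\,\omega(\epsilon-D(z))$ if $z$ is attackable, and $p(z)=0$ otherwise. Define
$$\tilde f(z)=(1-p(z))\,e_{h(z)}+\frac{p(z)}K\sum_ye_y.$$
By Lemma 1 for the cost $sc$, it suffices to show that $\tilde f_y(z)+s\,c(x,z)\ge A_h^c(x,y)$. We may assume that $y=h(x)$ and $t:=\|x-z\|\le\epsilon$.

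*Case 1: $h(z)\ne y$.* Both points are attackable. By (5), $\epsilon-D(z)\ge D(x)$ and $t\ge D(x)$. So the left side is at least $(\kappa/K+s)\,\omega(D(x))=A_h^c(x,y)$.

In the remaining cases $h(z)=y$, so $\tilde f_y(z)=1-\theta p(z)$. We may assume that $z$ is attackable, since otherwise this equals one.

*Case 2: $x$ is safe.* Then $z\ne x$ and $D(z)\ge\epsilon-t$. So $\theta p(z)\le\theta\kappa\,\omega(t)\le s\,\omega(t)$, and the left side is at least one.

*Case 3: $x$ is attackable.* If $\kappa\theta m\le1-m$, then $\tilde f_y(z)\ge1-\kappa\theta m\ge m\ge\omega(D(x))$.

Otherwise $\omega$ is convex, $\omega(0)=0$, $\kappa=1$ and $s=\theta$. Put $a=\min\{t,D(x)\}$, so that $D(z)\ge D(x)-a$. The increments of a convex function are nondecreasing, so
$$p(z)-\omega(t)\le\omega(\epsilon-D(x)+a)-\omega(a)\le\omega(\epsilon)-\omega(D(x))\le1-\omega(D(x)).$$
The left side of the required inequality is $1-\theta\,(p(z)-\omega(t))$, which is therefore at least $\omega(D(x))$.

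**Optimality.** Suppose that $V_{\rm mix}(s'c)\le V_{\rm det}(c)$ for all distributions on $\mathbb R^d$. In each example below, class $y$ is an atom $x_y$ of mass $1/K$.

Given unit vectors $v_y$ at pairwise distance $2$, take $x_y=\epsilon v_y$. Predict $1$ on the closed $\epsilon$-ball around $x_1$, and predict $y$ on the open $\epsilon$-ball around $x_y$ for $y\ge2$. These balls are disjoint, so $V_{\rm det}(c)\le\theta(1-m)$. Moving all atoms to $0$ gives $V_{\rm mix}(s'c)\ge\theta-s'm$. Hence $s'\ge\theta$.

For the mass penalty, take $x_1=-\epsilon v$ and distinct points $x_2,\dots,x_K\in(0,\epsilon]v$. Predict $1$ on the closed $\epsilon$-ball around $x_1$, and classify the other atoms correctly. The same two bounds hold, so $s'\ge\theta$. In addition, the example of Section A.3 has $V_{\rm det}(c)\le1-\lambda$ and $V_{\rm mix}(s'c)\ge\theta(1-s'\lambda)$. This gives
$$s'\ge1-\frac{1-\lambda}{(K-1)\lambda}.$$
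The larger of these two lower bounds is $1-\kappa/K$. ∎

### A.6 Proof of Theorem 5

The main step says that many balls with disjoint interiors cannot all come close to one point, whatever their radii.

**Lemma 2 (Packing).** *Let $z,x_1,\dots,x_n\in\mathbb R^d$, and let $r_i\ge0$ satisfy $\|x_i-x_j\|\ge r_i+r_j$ for $i\ne j$. Then*
$$\sum_i\big(r_i-s\|x_i-z\|\big)_+\le\max_ir_i,$$
*where $s=4/5$ for the Euclidean norm, and $s=2N/(2N+\delta)$ for an $(N,\delta)$-P-convex norm.*

*Proof.* Take $z=0$, and put $t_i=\|x_i\|$ and $g_i=t_i-r_i$. Discard the indices whose term is zero, so that $st_i<r_i$ for all $i$. We may assume that $n\ge2$ and $r_1\ge\dots\ge r_n>0$.

We first show that every set $I$ of $N$ indices satisfies
$$\sum_{i\in I}(g_i)_+\ge\alpha r,\qquad\text{where }r=\min_{i\in I}r_i.\tag{10}$$
Here $(N,\alpha)=(5,4/3)$ in the Euclidean case, and $\alpha=\delta/2$ in the P-convex case.

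*Euclidean case.* All sums are over $I$. Put $w_i=1/r_i$ and $W=\sum w_i$. The classical weighted variance identity gives
$$W\sum w_it_i^2\ \ge\ \sum_{i<j}w_iw_j\|x_i-x_j\|^2\ \ge\ \sum_{i<j}\frac{(r_i+r_j)^2}{r_ir_j}\ =\ W\sum r_i+15.$$
Thus $\sum(t_i^2-r_i^2)/r_i\ge15/W\ge3r$. Since $t_i/r_i<5/4$, each summand $g_i(1+t_i/r_i)$ is at most $\frac94(g_i)_+$. This proves (10).

*P-convex case.* For $i\in I$, move $x_i$ toward the origin by a distance $\min\{t_i,\,r_i-r\}$. The new points are at pairwise distance at least $2r$, and their norms are at most $r+\max_I(g_i)_+$. Hence $2r\le(2-\delta)\,(r+\max_I(g_i)_+)$, which proves (10).

*Summing over blocks.* In both cases $(1-s)N\le\min\{1,s\alpha\}$. Let $G=\sum_{i=1}^n(g_i)_+$. Applying (10) to consecutive blocks of $N$ indices gives
$$\sum_{i=1}^nr_i\le(N-1)r_1+N\sum_{k\ge1,\ kN\le n}r_{kN}\le(N-1)r_1+\frac{NG}\alpha.$$

The triangle inequality gives $g_i+g_j\ge0$ for $i\ne j$. So at most one $g_i$ is negative, and it satisfies $s|g_i|\le sg_j\le(1-s)r_1$ for any $j\neq i$. Therefore
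$$\sum_i(r_i-st_i)=(1-s)\sum_ir_i-s\sum_ig_i\le(1-s)Nr_1+\left(\frac{(1-s)N}\alpha-s\right)G\le r_1.\qquad∎$$

**The discounts.** Let $s$ be as in Lemma 2, and fix $h$. We claim that for all $z,x_1,\dots,x_K\in\mathcal X$,
$$\sum_y\big(A_h^c(x_y,y)-s\,c(x_y,z)\big)_+\le1.\tag{11}$$
Keep only the labels whose term is positive. For these, $h(x_y)=y$ and $\|x_y-z\|\le\epsilon$. By (5), the radii $r_y=\min\{D(x_y),\epsilon\}$ satisfy the hypothesis of Lemma 2. By (4),
$$A_h^c(x_y,y)=\lambda r_y+(1-\lambda\epsilon)\,\mathbf 1\{x_y\text{ is safe}\}.$$
A safe point $x_y$ forces $h(z)=y$, so at most one of the points is safe. Lemma 2 now bounds the sum by $\lambda\epsilon+(1-\lambda\epsilon)=1$, which proves (11).

By (11), the numbers $\sup_x(A_h^c(x,y)-s\,c(x,z))_+$ have sum at most one. Complete them to a probability vector $\tilde f(z)$. Lemma 1 shows that $s$ is a discount.

**The lower bounds.** Suppose that the unit ball contains points $v_1,\dots,v_K$ at pairwise distance at least $a$. Put mass $1/K$ of class $y$ at $\epsilon v_y$. The nearest-atom classifier gives $V_{\rm det}(c)\le1-\lambda\epsilon a/2$. Moving all atoms to $0$ gives $V_{\rm mix}(sc)\ge1-1/K-s\lambda\epsilon$. So every discount satisfies
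$$s\ge\frac a2-\frac1{K\lambda\epsilon}.$$
In Euclidean space, orthonormal vectors give $a=\sqrt2$ with $K$ arbitrarily large. In a family that is not uniformly P-convex, we can take $K$ arbitrarily large and $a$ arbitrarily close to $2$. Both lower bounds follow. ∎

### A.7 Proof of Corollary 1

Assume $\Delta>0$. For $\beta>0$, define the classifier $g_y=e^{\beta\eta_y}/\sum_je^{\beta\eta_j}$. With $H$ denoting entropy,
$$\beta\sum_yg_y\eta_y+H(g)=\ln\sum_ye^{\beta\eta_y}\ge\beta\max_y\eta_y.$$
So the clean risk of $g$ is at most $R_0+(\ln K)/\beta$. The derivative of $g_y$ with respect to $\eta$ in a direction $w$ has absolute value at most $2\beta g_y(1-g_y)\|w\|_\infty$. Hence $g_y$ is $(\beta L/2)$-Lipschitz.

Fix $t\in(0,1]$ and take $\beta=2(1-s)\lambda/(Lt)$. Then $t\,g_y(z)+(1-s)c(x,z)\ge t\,g_y(x)$. Given $h$, let $f$ be as in Definition 3. Under the cost $c$, the classifier $(1-t)f+tg$ secures accuracy at least $(1-t)A_h(x,y)+t\,g_y(x)$ almost everywhere. Taking the infimum over $h$ gives
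$$V_{\rm det}-V_{\rm mix}\ge t\Delta-\frac{Qt^2}2,\qquad\text{where }Q=\frac{L\ln K}{(1-s)\lambda}.$$
The choice $t=\min\{1,\Delta/Q\}$ proves the bound.

For optimality, let $\rho$ be uniform on $\mathcal X=[0,1]$, and let $\eta_1(x)=\frac12+\frac L{2\pi n}\sin(2\pi nx)$ with $n$ large. Then $R_0=\frac12-\frac L{\pi^2n}$. By (9), the excess risk of nonconstant deterministic classifiers is bounded below by a positive number independent of $n$. So $V_{\rm det}=1/2$ and $\Delta=L/(\pi^2n)$ for large $n$.

The surplus $(\eta_1-\eta_2)_+\,dx$ of class 1 has mass $\Delta$. Moving it to the right by $1/(2n)$ makes the two classes identical. Hence
$$V_{\rm det}-V_{\rm mix}\le\frac{\lambda\Delta}{2n}=\frac{\pi^2}2\,\frac{\lambda\Delta^2}L.\qquad∎$$

### A.8 Proof of Theorem 6

Identify a classifier with $p=f_1$. A mixture of $k$ deterministic classifiers takes at most $2^k$ values. Conversely, suppose that every value $a$ of $p$ equals $\sum_{i\in I_a}w_i$ for fixed nonnegative weights $w_1,\dots,w_k$ of sum one. Then $p$ is the mixture, with these weights, of the classifiers $h_i$ that predict $1$ at $z$ exactly when $i\in I_{p(z)}$.

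Write $1=n\lambda+r$ with $n=\lfloor1/\lambda\rfloor$, and put
$$\Lambda=\lambda\mathbb Z\cup(1+\lambda\mathbb Z),\qquad\mathcal L=\Lambda\cap[0,1]=\{0,\lambda,\dots,n\lambda\}+\{0,r\}.$$
Then $k^*=\lceil\log_2|\mathcal L|\rceil$.

**Mass penalty, upper bound.** We use a periodic version of the random thresholding known for the unpenalized game. Let $u\in(0,1)$. If $a\in[l,l')$, where $l<l'$ are consecutive points of $\Lambda$, put $Q_u(a)=l'$ when $a-l>u(l'-l)$, and $Q_u(a)=l$ otherwise. The map $Q_u$ is nondecreasing, commutes with translation by $\lambda$, and sends $[0,1]$ into $\mathcal L$. Moreover $\int_0^1Q_u(a)\,du=a$.

Let $p=f_1^*$, and put
$$a_1(x)=\inf_z\,[p(z)+c(x,z)],\qquad a_2(x)=\sup_z\,[p(z)-c(x,z)].$$
The worst-case losses of $p$ at $x$ are $1-a_1(x)$ for class 1 and $a_2(x)$ for class 2. The only finite values of $c$ are $0$ and $\lambda$. So the losses of $Q_u\circ p$ are at most $1-Q_u(a_1(x))$ and $Q_u(a_2(x))$. Averaging these bounds over the data and over $u$ gives $R(p)$. Hence some $Q_u\circ p$ is optimal, and its values lie in $\mathcal L$.

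Let $j=\lceil\log_2(n+1)\rceil$. Consider the $j$ integers consisting of $2^i$ for $0\le i\le j-2$, together with $n+1-2^{j-1}$. They sum to $n$, and their subset sums cover $0,\dots,n$. Multiply them by $\lambda$, and add the weight $r$ if $r>0$. This gives $k^*$ weights of sum one whose subset sums cover $\mathcal L$.

**Mass penalty, lower bound.** Let $x_j=j\epsilon v$ for $0\le j\le n$, and let $W=2n+1$. Put weight $W$ of class 2 at every $x_j$, and weight $W+1$ of class 1 at every $x_j$ with $j\ge1$. For a classifier $p$, write $p_j=p(x_j)$ and
$$M=p_0+\sum_{j=1}^n(p_j-p_{j-1}-\lambda)_+.$$

The loss of class 2 at $x_j$ is at least $p_j$. Class 1 can stay at $x_j$ or move to $x_{j-1}$, so its loss is at least $1-p_j+(p_j-p_{j-1}-\lambda)_+$. Put $C=n(W+1)-\sum_{j=1}^nj\lambda$. The total weighted loss is then at least
$$C+\sum_{j=1}^n(j\lambda-p_j)+WM\ \ge\ C+\sum_{j=0}^n|p_j-j\lambda|.$$
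Here we used $p_0\le M$ and $p_j-j\lambda\le M$. The latter gives $j\lambda-p_j\ge|j\lambda-p_j|-2M$.

Add a translated copy of this chain with the labels exchanged, at distance at least $\epsilon/\lambda$ from the first. Normalize by the total weight $S$. Let $p^\circ$ equal $j\lambda$ at the $j$th atom of the first chain, and $1-j\lambda$ at the $j$th atom of the second.

The function $p^\circ$ is $(\lambda/\epsilon)$-Lipschitz on the atoms, so it has a $[0,1]$-valued extension to $\mathbb R^d$ with the same constant. No move is profitable against this extension, and its risk is $2C/S$. Therefore every $p$ satisfies
$$R(p)-V_{\rm mix}\ge\frac1S\sum_{x\text{ an atom}}|p(x)-p^\circ(x)|.$$

On the atoms, $p^\circ$ takes every value of $\mathcal L$. A mixture of $k^*-1$ classifiers takes fewer than $|\mathcal L|$ values. So it has equal values at two atoms where $p^\circ$ differs, and its excess risk is at least the smallest spacing of $\mathcal L$ divided by $S$.

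**Norm penalty.** Round $f_1^*$ to the nearest multiple of $1/(2^k-1)$. The result is a mixture with weights $2^i/(2^k-1)$ for $0\le i<k$. Its risk exceeds $V_{\rm mix}$ by at most $1/(2(2^k-1))\le2^{-k}$.

For the lower bound, put mass $2/3$ of class 2 at $0$. Put mass $1/3$ of class 1 at $Uv$, with $U$ uniform on $[0,\epsilon]$. The classifier $\min\{1,\lambda\|z\|\}$ admits no profitable move, so $V_{\rm mix}\le\frac13\mathbb E[1-\lambda U]$.

For any $p$, the loss of class 2 is at least $M=\sup_{0\le t\le\epsilon}(p(tv)-\lambda t)\ge0$. Hence
$$R(p)-V_{\rm mix}\ge\frac23M+\frac13\,\mathbb E[\lambda U-p(Uv)]\ge\frac13\,\mathbb E\,|\lambda U-p(Uv)|.$$
If $p$ takes at most $2^k$ values, then $\mathbb P(|\lambda U-p(Uv)|\le a)\le2^{k+1}a/(\lambda\epsilon)$ for all $a\ge0$. Integrating the tail gives $\mathbb E|\lambda U-p(Uv)|\ge\lambda\epsilon\,2^{-k}/4$, which proves the claim. ∎
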